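# Sharp penalty conditions for a splitting method with composed proximal maps

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When one block of a splitting method carries several non-smooth terms, a simple shortcut is to apply their proximal maps in turn. An example is singular value thresholding followed by a positive projection, which was proposed without proof for non-negative locality regularized subspace clustering. We determine exactly which non-decreasing penalty sequences $\rho_k$ make this shortcut work in the linearized alternating direction method. We consider finite-dimensional convex problems with a KKT point, a bounded solution set and a mild qualification on the coupling constraint, and we require the iterates to approach the solution set on every problem of a given class. If the constraint has a Lipschitz error term, or all composed terms are Lipschitz, the condition is $\rho_k\to\infty$ and $\sum1/\rho_k=\infty$. With a hard constraint and one non-Lipschitz term, the additional condition is $\liminf\rho_k/k>0$ if that term comes first or last, and $\rho_k/k\to\infty$ otherwise. With a hard constraint and two such terms, no sequence works. In particular, the non-negative clustering algorithm converges under its additive penalty rule, whereas it fails on a two-sample data set if the penalty is bounded.

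**KEYWORDS** Alternating direction method; composition of proximal maps; unbounded penalty; non-negative low-rank representation

**MATHEMATICS SUBJECT CLASSIFICATIONS** 90C25; 65K05; 62H30

## 1. Introduction

Low-rank representation [1] and its latent version [2] are standard tools for building graphs from data. Their refinements often place several non-smooth terms on one matrix, such as a nuclear norm and a sign constraint [3]. The alternating direction method of multipliers (ADMM) then needs the proximal map of a sum, which rarely has a closed form. The usual remedy is to add a copy of the matrix and another multiplier. Liang, Bai and Lin [4] took a shorter route. Building on He et al. [5], they proved convergence of a linearized splitting method for their locality regularized model. For its non-negative version, which performed best in most of their experiments, they appended a positive projection to the thresholding step and gave no analysis.

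Existing results do not cover this step. Yu [6] gave conditions under which a composition of proximal maps equals the proximal map of the sum, but this equality fails for the nuclear norm and the non-negative orthant. Eckstein and Bertsekas [7] allowed summable errors in ADMM, and Eckstein and Yao [8] allowed relative errors. However, the error of a composition can be of order $1/\rho_k$ even at a solution. Briceño-Arias and López Rivera [9] inserted a projection into a primal–dual method, but their set must contain a solution of the problem without it. Ryu [10] and Malitsky and Tam [11] showed that stationary splittings using each resolvent once need extra variables for three or more operators.

Two lines of work are closer to ours. Passty [12] and Bertsekas [13] proved convergence results for compositions with diminishing steps and no multiplier, and Richard et al. [14] applied such compositions to sparse low-rank matrices. Lin et al. [15] studied a parallel linearized ADMM with exact proximal maps, bounded subgradients and non-decreasing penalties. They identified $\sum1/\rho_k=\infty$ as the necessary and sufficient condition. Since $1/\rho_k$ acts as a step size, these results suggest that the classical conditions $\sum1/\rho_k=\infty$ and $\sum1/\rho_k^2<\infty$ should justify composition inside ADMM.

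In this paper, we show that this is false in general, and we find the exact conditions. Let $f_0$ be the cost of the error in the coupling constraint, and let $f_1,\dots,f_m$ be the composed terms, $m\ge2$. A hard constraint corresponds to the indicator of $\{0\}$. Under Assumption 3.1, Table 1 lists the non-decreasing penalties for which the iterates approach the solution set on every problem of a class, from every starting point.

**Table 1.** Necessary and sufficient conditions, in addition to $\sum1/\rho_k=\infty$.

| Case | Functions allowed to be non-Lipschitz | Condition |
|---|---|---|
| (a) | any of $f_1,\dots,f_m$ but not $f_0$; or $f_0$ alone | $\rho_k\to\infty$ |
| (b) | $f_0$ and $f_1$; or $f_0$ and $f_m$ | $\liminf\rho_k/k>0$ |
| (c) | $f_0$ and one $f_p$ with $1<p<m$ | $\rho_k/k\to\infty$ |
| (d) | $f_0$ and at least two other terms | no sequence works |

Case (a) contains the non-negative model of [4], and for Lipschitz $f_0$ its proof adapts the arguments of [12,13]. The other cases arise because the composition error can drive the multiplier to infinity. The linear growth used in [4] turns out to be exactly the threshold in case (b). It fails in case (c), where $\rho_k\sim k\log k$ succeeds.

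Section 2 fixes notation and recalls the method of [4]. Section 3 states the general problem and algorithm. Section 4 proves that the conditions are sufficient. Section 5 proves that they are necessary and returns to the clustering model. Section 6 concludes.

## 2. Related works

### 2.1. Notations

All spaces are Euclidean, and $\|x\|_B^2=\langle x,Bx\rangle$. For a linear map, $\|\cdot\|$ is the operator norm. A *Lipschitz* function is finite and Lipschitz on the whole space. The indicator of a set $\mathcal C$ is $\iota_{\mathcal C}$, and $\mathcal D_t$ denotes singular value thresholding at level $t$. The letter $C$ denotes constants that are independent of the iteration and may change from line to line.

The following argument is standard for diminishing steps; see, e.g., [16].

**Lemma 2.1:** *Let $t_k\downarrow0$, $\sum t_k=\infty$, $V_k\ge0$ and $c>0$. Suppose that, for large $k$, we have $V_{k+1}\le V_k+Ct_k$, and $V_{k+1}\le V_k-ct_k$ whenever $V_k\ge\alpha$. Then $\limsup V_k\le\alpha$.*

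**Proof:** Since $\sum t_k=\infty$, we have $V_l<\alpha$ for arbitrarily large $l$. Induction gives $V_k\le\alpha+Ct_l$ for all $k\ge l$. ■

### 2.2. The non-negative model: an overview

For a data matrix $X$, the non-negative model of [4] is

$$
\text{(P1)}\quad
\begin{aligned}
\min\ &\|Z\|_*+\lambda_1\|L\|_*+\lambda_2\|E\|_1+\tfrac{\lambda_3}{2}Tr(ZQZ^{\rm T})+\lambda_4Tr(H^{\rm T}Z)+\tfrac\gamma2\|F\|_F^2\\
\text{s.t. }&X=XZ+LX+E+F,\qquad Z\ge0 .
\end{aligned}
$$

The weights are positive, $Q$ is a graph Laplacian, and $H$ has non-negative entries. The variant splitting method (VSM) of [4] minimizes the augmented Lagrangian in $E$ and forms an intermediate multiplier $\tilde\Lambda^k$. With $\sigma_k=\rho_k\eta/\tau+\lambda_3\|Q\|$, its non-negative version then sets

$$
\begin{aligned}
F^{k+1}&=(\rho_k\eta F^k+\tilde\Lambda^k)/(\rho_k\eta+\gamma),\\
L^{k+1}&=\mathcal D_{\tau\lambda_1/(\rho_k\eta)}\big(L^k+\tau\tilde\Lambda^kX^{\rm T}/(\rho_k\eta)\big),\\
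Z^{k+1}&=\max\big\{0,\ \mathcal D_{1/\sigma_k}\big(Z^k-(\lambda_3Z^kQ+\lambda_4H-X^{\rm T}\tilde\Lambda^k)/\sigma_k\big)\big\},
\end{aligned}\tag{1}
$$

and updates the multiplier. Under the adaptive rule of [4], the increments $\rho_{k+1}-\rho_k$ lie between two positive constants. We always take $\rho_0>0$.

## 3. Splitting with composed proximal maps

### 3.1. Problem formulation and optimality

Let $m\ge2$ and consider

$$
\text{(P2)}\quad\min_{x,e}\ f_0(e)+g(x)+\sum_{j=1}^mf_j(x)\quad\text{s.t. }Ax+e=b .
$$

All $f_j$ are closed, proper and convex. The function $g$ is convex and differentiable, and for some $B\succeq0$,

$$g(y)\le g(x)+\langle\nabla g(x),y-x\rangle+\tfrac12\|y-x\|_B^2\quad\text{for all }x,y.$$

We scale $x$ so that $\|A\|<1$. Write $e_z=b-Az$, and let $\mathcal X$ be the set of optimal $x$.

**Assumption 3.1:** *The set $\mathcal X$ is bounded, $b\in\operatorname{range}A+\operatorname{ri}\operatorname{dom}f_0$, and there is a KKT point:*

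$$
\Lambda^*\in\partial f_0(e_{x^*}),\qquad s_j^*\in\partial f_j(x^*),\qquad \nabla g(x^*)+\sum_{j=1}^ms_j^*=A^{\rm T}\Lambda^* .
$$

The condition on $b$ is automatic for a feasible problem if $f_0$ is Lipschitz or $f_0=\iota_{\{0\}}$.

Subtract from $f_0$, $f_j$ and $g$ their tangent affine functions at this KKT point, with slopes $\Lambda^*$, $s_j^*$ and $\nabla g(x^*)$. This gives non-negative functions $\bar f_0,\bar f_j,\bar g$. At a feasible point their sum is the objective error, so they vanish together exactly at the solutions. Define

$$
\varphi(x)=\inf_{e,x',y_j}\Big\{\bar f_0(e)+\bar g(x')+\|Ax+e-b\|+\|x'-x\|+\sum_{j=1}^m\big(\bar f_j(y_j)+\|y_j-x'\|\big)\Big\}.
$$

This function is finite, convex and non-negative. By lower semicontinuity, its zero set is $\mathcal X$. Since $\mathcal X$ is compact, $\varphi$ is coercive and is bounded away from zero outside each neighbourhood of $\mathcal X$.

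### 3.2. A splitting method for solving (P2)

> **Algorithm 1:** Linearized ADMM with composed proximal maps
>
> **Input** $x^0$, $\Lambda^0$ and penalties $0<\rho_0\le\rho_1\le\cdots$. Put $G_k=\rho_kI+B$.
>
> **for** $k=0,1,\dots$ **do**
>
> **Step 1** $e^{k+1}=\arg\min_e\{f_0(e)-\langle\Lambda^k,e\rangle+\frac{\rho_k}2\|Ax^k+e-b\|^2\}$;
>
> **Step 2** $\tilde\Lambda^k=\Lambda^k-\rho_k(Ax^k+e^{k+1}-b)$ and $y_0=x^k+G_k^{-1}(A^{\rm T}\tilde\Lambda^k-\nabla g(x^k))$;
>
> **Step 3** $y_j=\arg\min_y\{f_j(y)+\frac12\|y-y_{j-1}\|_{G_k}^2\}$ for $j=1,\dots,m$, and $x^{k+1}=y_m$;
>
> **Step 4** $\Lambda^{k+1}=\tilde\Lambda^k-\rho_kA(x^{k+1}-x^k)$.

For $J\subseteq\{0,\dots,m\}$, let $\mathcal P(J)$ be the class of problems that satisfy Assumption 3.1 and have $f_j$ Lipschitz for all $j\notin J$. A penalty sequence is *admissible for $J$* if $\operatorname{dist}(x^k,\mathcal X)\to0$ for every problem in $\mathcal P(J)$ and every starting point.

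**Remark 3.2:** Scheme (1) is Algorithm 1 with $e=E$, $b=X$ and

$$
x=\big(\sqrt\eta F,\sqrt{\eta/\tau}L,\sqrt{\eta/\tau}Z\big),\quad Ax=F+LX+XZ,\quad\|x\|_B^2=\gamma\|F\|_F^2+\lambda_3\|Q\|\|Z\|_F^2 .
$$

Here $f_0=\lambda_2\|\cdot\|_1$, $f_1=\|Z\|_*+\lambda_1\|L\|_*$, $f_2=\iota_{\{Z\ge0\}}$, and $g$ collects the smooth terms. We have $\|A\|<1$ if $\eta>1+2\tau\|X\|^2$, which holds for the parameters of [4].

## 4. Convergence analysis

Throughout this section, Assumption 3.1 holds, $\rho_k\to\infty$ and $\sum1/\rho_k=\infty$. Constants, and the meaning of "large $k$", are uniform in $z\in\mathcal X$. Set

$$
\begin{gathered}
\mu^k=\Lambda^k-\Lambda^*,\quad\tilde\mu^k=\tilde\Lambda^k-\Lambda^*,\quad u_k=\|\mu^k\|/\rho_k,\quad d_j=y_{j-1}-y_j,\quad v_j=G_kd_j-s_j^*,\\
r^k=Ax^k+e^{k+1}-b,\quad\Delta^k=x^{k+1}-x^k,\quad R_k=\|r^k\|+\|\Delta^k\|,\quad Y_k=\sum_{j=1}^m\|y_j-x^{k+1}\| .
\end{gathered}
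$$

The optimality conditions of the subproblems give $\tilde\mu^k\in\partial\bar f_0(e^{k+1})$, $v_j\in\partial\bar f_j(y_j)$ and

$$
\omega^k:=A^{\rm T}\tilde\mu^k-\rho_k\Delta^k=\nabla\bar g(x^k)+B\Delta^k+\sum_{j=1}^mv_j.\tag{2}
$$

For $z\in\mathcal X$, let $a_k=a_k(z)=\|x^k-z\|^2+\|x^k-z\|_B^2/\rho_k$ and

$$
S_k=\bar g(x^{k+1})+\langle\tilde\mu^k,e^{k+1}-e_z\rangle+\sum_j\langle v_j,y_j-z\rangle,\qquad
\mathcal E_k=\sum_j\langle v_j,y_j-x^{k+1}\rangle=\sum_{j<i}\langle v_j,d_i\rangle .
$$

The quantity $\mathcal E_k$ is the error due to composition. The inner products in $S_k$ are at least $\bar f_0(e^{k+1})\ge0$ and $\bar f_j(y_j)\ge0$, respectively. Moreover, $\nabla\bar g$ is Lipschitz and $\|\nabla\bar g\|^2\le2\|B\|\bar g$. Hence

$$
\varphi(x^k)\le S_k+R_k+Y_k,\qquad\|\nabla\bar g(x^k)\|^2\le C(S_k+\|\Delta^k\|^2).\tag{3}
$$

**Lemma 4.1:** *Let $\Pi_k=\|r^k\|^2+\|\Delta^k\|^2-\|A\Delta^k\|^2$, so that $\Pi_k\ge\kappa R_k^2$ with $\kappa=(1-\|A\|^2)/2$. For all vectors $z$ and $\nu$,*

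$$
\begin{aligned}
\|x^{k+1}-z\|^2+\frac{\|\mu^{k+1}-\nu\|^2}{\rho_k^2}={}&\|x^k-z\|^2+\frac{\|\mu^k-\nu\|^2}{\rho_k^2}-\Pi_k\\
&-\frac2{\rho_k}\big[\langle\omega^k,x^{k+1}-z\rangle+\langle\tilde\mu^k,e^{k+1}-e_z\rangle-\langle\nu,r^k+A\Delta^k\rangle\big].
\end{aligned}\tag{4}
$$

*If $z\in\mathcal X$, then*

$$
a_{k+1}+\frac{\|\mu^{k+1}-\nu\|^2}{\rho_k^2}\le a_k+\frac{\|\mu^k-\nu\|^2}{\rho_k^2}-\Pi_k-\frac2{\rho_k}\big[S_k-\mathcal E_k-\langle\nu,r^k+A\Delta^k\rangle\big].\tag{5}
$$

**Proof:** Start from $\|x^{k+1}-z\|^2=\|x^k-z\|^2-\|\Delta^k\|^2+2\langle\Delta^k,x^{k+1}-z\rangle$, and substitute $\rho_k\Delta^k=A^{\rm T}\tilde\mu^k-\omega^k$ in the last term. Then (4) follows from

$$
\begin{gathered}
A(x^{k+1}-z)+e^{k+1}-e_z=r^k+A\Delta^k=(\mu^k-\mu^{k+1})/\rho_k,\\
2\langle\tilde\mu^k-\nu,\mu^k-\mu^{k+1}\rangle=\|\mu^k-\nu\|^2-\|\mu^{k+1}-\nu\|^2-\rho_k^2\|r^k\|^2+\rho_k^2\|A\Delta^k\|^2 .
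\end{gathered}
$$

For $z\in\mathcal X$, convexity and the upper bound on $g$ give

$$
2\langle\nabla\bar g(x^k)+B\Delta^k,x^{k+1}-z\rangle\ge2\bar g(x^{k+1})+\|x^{k+1}-z\|_B^2-\|x^k-z\|_B^2 .
$$

Together with (2) and $\rho_{k+1}\ge\rho_k$, this yields (5). ■

In each case we shall find numbers $h_k,\varepsilon_k\ge0$ and $c>0$, independent of $z\in\mathcal X$, such that for large $k$,

$$
a_{k+1}(z)+h_{k+1}\le a_k(z)+h_k-\frac1{\rho_k}\big(\varphi(x^k)+c\sqrt{h_k}-\varepsilon_k\big).\tag{6}
$$

**Lemma 4.2:** *Suppose that (6) holds.*

1. *If $\{\varepsilon_k\}$ is bounded, then so are $\{x^k\}$ and $\{h_k\}$.*
2. *If $\varepsilon_k\to0$, then $\operatorname{dist}(x^k,\mathcal X)\to0$ and $h_k\to0$.*
3. *If $\sum\varepsilon_k/\rho_k<\infty$, then $x^k$ converges to a point of $\mathcal X$.*

**Proof:** Inequality (6) passes to $V_k=\min_{z\in\mathcal X}a_k(z)+h_k$, and $V_k\le C\operatorname{dist}(x^k,\mathcal X)^2+h_k$. If $V_k\ge\alpha>0$, then $\varphi(x^k)+c\sqrt{h_k}$ has a positive lower bound that tends to infinity with $\alpha$. Thus Lemma 2.1 applies for large $\alpha$ in the first assertion, and for every $\alpha>0$ in the second.

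In the third, $a_k(z)+h_k$ converges for each $z\in\mathcal X$, and $\sum(\varphi(x^k)+\sqrt{h_k})/\rho_k<\infty$. Along a subsequence, therefore, $h_k\to0$ and $x^k\to\bar x\in\mathcal X$. It follows that $a_k(\bar x)+h_k\to0$. ■

The proof of the next lemma is given in the Appendix.

**Lemma 4.3:** *If $f_0$ is Lipschitz, then (6) holds with $\varepsilon_k=C/\rho_k$ and with $h_k$ a positive multiple of $\|r^k\|^2$.*

In Lemmas 4.4–4.6, $f_0$ and one term $f_p$ are arbitrary, and all other $f_j$ are Lipschitz. Put

$$T_k=1+S_k+\rho_kR_k,\qquad\Omega_k=S_k/\rho_k+\kappa R_k^2 .$$

Given $C,\delta>0$, Young's inequality and $\rho_k\to\infty$ provide $C'$ such that

$$
CT_k/\rho_k^2\le\delta\,\Omega_k+C'/\rho_k^2\quad\text{for large }k.\tag{7}
$$

The multiplier can escape along the cone

$$
\mathcal K=\{\nu:\langle\nu,Ay+e-b\rangle\le0\text{ for all }y\in\operatorname{dom}f_p,\ e\in\operatorname{dom}f_0\},
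$$

which is familiar from facial reduction [17]. Let $P_{\mathcal K}$ be the projection onto it, and let $\pi_k=\|P_{\mathcal K}\mu^k\|$. Let $\ell$ be the sum of the Lipschitz constants of $f_{p+1},\dots,f_m$. In particular, $\ell=0$ if $p=m$.

**Lemma 4.4:** *There is a constant $C_0$ such that*

$$
a_{k+1}+\frac{\|\mu^{k+1}\|^2}{\rho_k^2}\le a_k+\frac{\|\mu^k\|^2}{\rho_k^2}-\frac{\varphi(x^k)}{\rho_k}-\Omega_k+C_0\frac{T_k+\|\mu^k\|}{\rho_k^2}.\tag{8}
$$

*For each $\epsilon>0$ there is $C_\epsilon$ such that*

$$
\operatorname{dist}(\mu^k,\mathcal K)\le\epsilon\|\mu^k\|+C_\epsilon T_k.\tag{9}
$$

*Moreover, $\|\mu^k\|\le2\pi_k+CT_k$ and $\pi_{k+1}\ge\pi_k-\ell$.*

**Proof:** For $j\ne p$ we have $\|v_j\|\le C$ and $\|d_j\|\le C/\rho_k$. By (2) and (3),

$$
\|v_p-A^{\rm T}\mu^k\|\le CT_k.\tag{10}
$$

Each product in $\mathcal E_k$ has at most one factor with index $p$. Hence $|\mathcal E_k|+Y_k\le C(T_k+\|\mu^k\|)/\rho_k$. Now (8) follows from (3) and (5) with $\nu=0$.

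The unit vectors at distance at least $\epsilon$ from $\mathcal K$ form a compact set. Thus there are $c>0$ and finitely many pairs $(y,e)\in\operatorname{dom}f_p\times\operatorname{dom}f_0$ with the following property. Whenever $\operatorname{dist}(\mu^k,\mathcal K)>\epsilon\|\mu^k\|$, one of them satisfies $\langle\mu^k,Ay+e-b\rangle\ge c\|\mu^k\|$. For this pair, the subgradient inequalities give

$$
\langle v_p,y-z\rangle+\langle\tilde\mu^k,e-e_z\rangle\le\bar f_p(y)+\bar f_0(e)+S_k .
$$

By (10) and $\tilde\mu^k=\mu^k-\rho_kr^k$, the left side is at least $c\|\mu^k\|-C_\epsilon T_k$. This proves (9). Taking $\epsilon=1/2$ gives the bound on $\|\mu^k\|$.

Finally, $\pi_k=\max\{\langle\nu,\mu^k\rangle:\nu\in\mathcal K,\|\nu\|\le1\}$ and

$$\mu^{k+1}=\mu^k-\rho_k(Ay_p+e^{k+1}-b)+\rho_kA(y_p-x^{k+1}).$$

The last term has norm at most $\ell$, so $\pi_{k+1}\ge\pi_k-\ell$. ■

Since $\pi_k$ is almost monotone, the errors accumulated in (8) can be charged to the current multiplier. For $\theta>0$, define

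$$
N_k(\theta)=\|\mu^k\|^2-2\theta\sum_{i<k}\pi_i+2\theta(\theta+\ell)k^2 .
$$

Lemma 4.4 gives $\sum_{i<k}\pi_i\le k(\|\mu^k\|+\ell k)$. Therefore, for $k\ge1$,

$$
\begin{gathered}
\tfrac12\|\mu^k\|^2\le N_k(\theta)\le\|\mu^k\|^2+2\theta(\theta+\ell)k^2,\\
N_{k+1}(\theta)-N_k(\theta)\le\|\mu^{k+1}\|^2-\|\mu^k\|^2-\theta\|\mu^k\|+C\theta T_k+6\theta(\theta+\ell)k .
\end{gathered}\tag{11}
$$

**Lemma 4.5:** *Let $h_k=N_k(C_0+1)/\rho_k^2$ and $U_k=a_k+h_k$. For large $k$,*

$$
U_{k+1}\le U_k-\frac{\varphi(x^k)+u_k}{\rho_k}-\frac{\Omega_k}2+\frac{Ck}{\rho_k^2}.\tag{12}
$$

*In particular, (6) holds with $\varepsilon_k=Ck/\rho_k$.*

**Proof:** Combine (8) and (11), use $N_{k+1}\ge0$ and $\rho_{k+1}\ge\rho_k$, and apply (7) with $\delta=1/2$. The last assertion follows from $\sqrt{h_k}\le u_k+Ck/\rho_k$. ■

At linear growth this gives only boundedness. The next lemma, also proved in the Appendix, treats that borderline for the two end positions.

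**Lemma 4.6:** *If $p\in\{1,m\}$ and $\liminf\rho_k/k>0$, then (6) holds with some $h_k$ and some $\varepsilon_k\to0$.*

**Theorem 4.7:** *Consider a problem in $\mathcal P(J)$, and let $\rho_k$ be non-decreasing with $\sum1/\rho_k=\infty$. Algorithm 1 satisfies $\operatorname{dist}(x^k,\mathcal X)\to0$ in each of the following cases:*

- *(a) $0\notin J$ or $J=\{0\}$, and $\rho_k\to\infty$;*
- *(b) $J=\{0,1\}$ or $J=\{0,m\}$, and $\liminf\rho_k/k>0$;*
- *(c) $J=\{0,p\}$ with $1<p<m$, and $\rho_k/k\to\infty$.*

*The whole sequence $x^k$ converges to a solution if, in addition, $\sum1/\rho_k^2<\infty$ in case (a), or $\sum k/\rho_k^2<\infty$ in cases (b) and (c).*

**Proof:** For $0\notin J$, apply Lemmas 4.2 and 4.3. For (b) and (c), apply Lemmas 4.2, 4.5 and 4.6.

For $J=\{0\}$, take $p=m$. By Assumption 3.1, zero is a relative interior point of $\operatorname{range}A+\operatorname{dom}f_0-b$. Thus $\mathcal K$ is the orthogonal complement of this set, and $P_{\mathcal K}\mu^k$ is constant. Lemma 4.4 gives $\|\mu^k\|\le CT_k$. By (7) and (8), inequality (6) holds with $h_k=u_k^2$ and $\varepsilon_k=C/\rho_k$, and Lemma 4.2 applies. ■

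**Remark 4.8:** The proof concerns a single run, so the penalties may be chosen adaptively. Its last paragraph also applies to $J=\{0,p\}$ when $b\in\operatorname{int}(A\operatorname{dom}f_p+\operatorname{dom}f_0)$, because then $\mathcal K=\{0\}$. For such problems the conditions of case (a) suffice.

## 5. Counterexamples and application

**Theorem 5.1:** *Let a non-decreasing positive sequence $\rho_k$ be admissible for $J$. Then $\sum1/\rho_k=\infty$, and one of (a)–(c) in Theorem 4.7 holds. In particular, no such sequence is admissible if $0\in J$ and $|J|\ge3$.*

The proof occupies Sections 5.1–5.5. In each example, $B=0$, $b=0$, $\Lambda^0=0$, all unspecified functions are zero, and $\mathcal X=\{0\}$. We write $t_k=1/\rho_k$.

### 5.1. Lipschitz terms

Take $x\in R$, $A=0$ and $f_1=|x|$. If $\sum t_k<\infty$, a start at $x^0>\sum t_k$ fails. Now add $f_m=-x/2$, so that

$$x^{k+1}=\operatorname{sign}(x^k)\max\{|x^k|-t_k,0\}+t_k/2 .$$

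Then $x^k\to0$ forces $t_k\to0$. These problems belong to every class. Hence we assume from now on that $\sum t_k=\infty$ and $t_k\to0$.

In the remaining examples, $f_0=\iota_{\{0\}}$ and $A$ is one half of a coordinate projection. For a constrained coordinate $w$, let $W_k$ be $-1/2$ times its multiplier. Then

$$
(y_0)_w=\tfrac34w_k-t_kW_k,\qquad W_{k+1}=W_k+\tfrac14\rho_kw_{k+1}.\tag{13}
$$

### 5.2. Two non-Lipschitz terms

Let $x=(z,w)$, with constraint $w=0$. At two positions in $J\setminus\{0\}$, place the indicators of the lines spanned by $(2,-1)$ and $(2,1)$, in this order. The origin is a KKT point with zero multipliers. From $x^0=(2,1)$ we get $x^k=w_k(2,1)$, where

$$
w_{k+1}=\tfrac{39}{100}w_k+\tfrac3{25}t_kW_k .
$$

Thus $w_k>0$, $W_1>0$ and $W_{k+1}\ge1.03\,W_k$. If $w_k$ were bounded, then $t_k\le C/W_k$ would be summable. Hence the iterates are unbounded.

### 5.3. A non-Lipschitz term in the middle

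Suppose that $\rho_K\le cK$ for infinitely many $K$. Let $x=(w,z)$, with constraint $w=0$, and set

$$
f_1=\chi(w,z):=\max\{|z|,-w-z-1\},\qquad f_p=\iota_{\{w\ge0\}},\qquad f_m=-16cw .
$$

The origin is a KKT point, with the multiplier balancing $f_m$. If $x^k\to0$, then (13) and $y_1-y_0=O(t_k)$ show that, for large $k$,

$$
t_kW_k\ge2\quad\Longrightarrow\quad z_{k+1}=z_k+t_k.\tag{14}
$$

Indeed, only the second piece of $\chi$ is then active at $y_1$.

We have $w_{k+1}\ge16ct_k$, so $W_k\ge4ck$. Hence (14) applies for $K/2\le k\le K$, and $z_k$ increases by at least $1/(2c)$ over this range. This contradicts $x^k\to0$.

### 5.4. A non-Lipschitz term in the last position

Suppose that $\liminf\rho_k/k=0$. The sequence $4^j/\rho_{4^j}$ is then unbounded. Take $K=4^j$ whenever the term with index $j+1$ is a new maximum, and put $\varrho=\rho_K$. Along these integers,

$$
\varrho\le\rho_k\le4\varrho\quad(K\le k\le4K),\qquad\varrho\to\infty,\qquad K/\varrho\to\infty.\tag{15}
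$$

Let $c_i=4^{-i}$ and $K_0=1$. For $i\ge1$, select such pairs $(K_i,\varrho_i)$ with $\varrho_i\ge\max\{K_{i-1},i/c_i^2\}$ and $K_i\ge64i\varrho_i/c_i$. Define

$$
\psi(q)=\sup_{i\ge1}\max\Big\{0,\ \frac{q-c_i}{K_i},\ \frac{q-2c_i}{64\varrho_i}\Big\}.
$$

This convex function vanishes exactly for $q\le0$. Its slopes are non-negative, at most $1/(64\varrho_i)$ for $q<4c_i$, and at most $1/K_i$ for $q<2c_i$.

Let $x=(q,w,z)$, with constraint $w=0$, and set

$$
f_1=\max\{0,-q-400w\}+\chi(w,z),\qquad f_m=\iota_{\{w\ge\psi(q)\}},\qquad x^0=(1,0,0).
$$

The origin is the unique solution and has zero KKT multipliers. All $w_k$ are non-negative, so $W_k$ is non-decreasing. Writing $y_1=(\hat q,\hat w,\hat z)$, we have

$$
\hat q=q_k+\theta_kt_k,\qquad-t_kW_k\le\hat w\le\tfrac34w_k-t_kW_k+401t_k .
$$

Here $\theta_k\in[0,1]$, and $\theta_k=1$ if $\hat q<-400\hat w$. The projection gives $q_{k+1}=\hat q-ns$, where $s\in\partial\psi(q_{k+1})$ and $n=w_{k+1}-\hat w\ge0$. If $n>0$, then $w_{k+1}=\psi(q_{k+1})$.

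Fix a large $i$ and drop this index. We claim that $W_{3K}\ge8\varrho$. Suppose not. Then $\sum_{K<k\le3K}w_k\le32$. For $k<3K$ we also have $n\le4t_kW_{k+1}\le32t_k\varrho$, and therefore

$$
q_{k+1}\ge\min\{4c,\ q_k+(\theta_k-\tfrac12)t_k\}.\tag{16}
$$

First we bound $W_{2K}$ from below. If $\theta_k<1$, $q_k\ge0$ and $q_{k+1}<2c$, then $s\le1/K$ and $n\le\hat q/K+\hat q/400\le\hat q/200$. Together with (16), this gives by induction

$$q_{k+1}\ge\min\{2c,\ (1-1/(200K))q_k\}\qquad(k<3K).$$

Thus $q_k\ge3c/2$ and $w_k\ge c/(2K)$ for $1\le k\le3K$. It follows that $W_{2K}\ge c\varrho/8$, and $t_kW_k\ge c/32$ for $2K\le k<3K$.

Next, call $k\in[2K,3K)$ *regular* if $w_k\le c/100$. At most $3200/c$ indices in this range are irregular. If $k$ is regular and $q_k<5c$, then $\hat q<6c$ and $\hat w\le-c/50$, so $\theta_k=1$. If $q_k\ge5c$, then (16) gives $q_{k+1}\ge4c$. Every regular step therefore satisfies

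$$q_{k+1}\ge\min\{4c,\ q_k+1/(8\varrho)\}.$$

By (16), the irregular steps together lower $\min\{q_k,4c\}$ by at most $1600/(c\varrho)\le c$. Hence $q_k$ reaches $4c$ between times $2K$ and $5K/2$, and then stays at least $3c$ until time $3K$. Consequently,

$$\sum_{K<k\le3K}w_k\ge\frac{cK}{128\varrho}\ge\frac i2>32,$$

which proves the claim.

If $x^k\to0$, then (14) also holds in this example. By the claim, it applies throughout $[3K,4K]$. This gives $z_{4K}-z_{3K}\ge K/(4\varrho)\to\infty$, a contradiction.

### 5.5. A non-Lipschitz term in the first position

Again suppose that $\liminf\rho_k/k=0$. Select an increasing sequence $K_i$ satisfying (15) and $\beta_iK_i/\varrho_i\to\infty$, where $\beta_1=1$ and $\beta_{i+1}=1/K_i$. Let $x=(q,w,z)$, with constraints $q=w=0$. Set $f_1=\iota_{\mathcal C}$ and $f_m=q-w+z$, where

$$
\mathcal C=\{w\ge0,\ z\ge0,\ w\ge\beta_i(q-z/\varrho_i)\text{ for all }i\}.
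$$

The origin is a KKT point with $s_1^*=(0,0,-1)$. Write

$$y_1=(\hat q,\hat w,\hat z),\qquad y_0-y_1=(n_q,-n_w,-n_z),\qquad x^{k+1}=y_1+t_k(-1,1,-1).$$

Fix a large $i$, drop this index, and put $\vartheta=K/\varrho$. The cone $\mathcal C$ contains $(-1,0,0)$, $(0,1,0)$, $(0,0,1)$ and $(1,1/K,\varrho)$. The projection conditions therefore give

$$
n_q,n_w,n_z\ge0,\qquad n_q\le n_w/K+\varrho n_z,\qquad n_q\hat q=n_w\hat w+n_z\hat z.\tag{17}
$$

Suppose that $x^k\to0$. Since $w_{k+1}\ge t_k$, we have $W_k\ge k/4$. Since $w_k$ is bounded, $t_kW_k\le Ck$. By (13), $\vartheta/20\le n_w\le CK$ on $[K,4K]$.

The identity $z_{k+1}=z_k+n_z-t_k$ gives $\sum n_z\le C\vartheta$ on this interval, and (17) then gives $\sum n_q\le CK$. Choose $k_1\in[K,2K)$ and $k_2\in[3K,4K)$ at which $n_q\le C$.

Let $P_k$ be the analogue of $W_k$ for the coordinate $q$, plus one. Then

$$
q_{k+1}=\tfrac34q_k-t_kP_k-n_q,\qquad P_{k+1}=P_k+\tfrac14\rho_kq_{k+1}.
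$$

In particular, $|P_{k_1}|,|P_{k_2}|\le C\varrho$. These recurrences also give

$$
4t_k^2(P_{k+1}^2-P_k^2)+2n_qq_{k+1}=\tfrac32q_kq_{k+1}-\tfrac74q_{k+1}^2\le q_k^2-q_{k+1}^2 .
$$

Sum over $k_1\le k<k_2$, using $t_{k+1}\le t_k$ and $\hat q=q_{k+1}+t_k$. We obtain $\sum n_q\hat q\le C\vartheta$.

On the other hand, $\rho_k\hat q=1+4(P_{k+1}-P_k)$ and $\hat z\to0$. Over the same range, (15) and (17) imply

$$
\sum n_q\hat q\ge\frac\vartheta{20}\sum\hat w\ge\frac{\vartheta\beta}{80\varrho}\sum(\rho_k\hat q-4\hat z)\ge\frac{\beta\vartheta^2}{160}.
$$

This contradicts $\beta\vartheta\to\infty$, and Theorem 5.1 is proved. ■

### 5.6. The non-negative clustering model

**Corollary 5.2:** *Apply VSM with the updates (1) to (P1), with $\eta>1+2\tau\|X\|^2$ and non-decreasing positive penalties.*

1. *The iterates approach the solution set for every instance and starting point if and only if $\rho_k\to\infty$ and $\sum1/\rho_k=\infty$.*
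2. *Under the additive rule of [4], the whole primal sequence converges to an optimal solution.*
3. *There is a two-sample instance on which no bounded penalty sequence gives convergence to a solution, from any starting point.*

**Proof:** The objective is coercive on $Z\ge0$, and the subdifferential sum rule provides a KKT point. Remark 3.2 and Theorem 4.7(a) give sufficiency and the second assertion. The block $E$ is included because $r^k\to0$ by Lemmas 4.2 and 4.3.

Since $\tilde\Lambda^k$ is bounded, $\|L^{k+1}-L^k\|_F\le C/\rho_k$, with $C$ independent of the starting point. Hence $\sum1/\rho_k=\infty$ is necessary.

For the third assertion, take $X=(1,-1)$, $H=0$, $\lambda_1=2$, $\lambda_2=3/4$ and $\gamma\ge1$. Put $\Lambda^*=\frac34X$. Then $\Lambda^*X^{\rm T}=\frac32<\lambda_1$, and $X^{\rm T}\Lambda^*$ equals $\frac34I$ plus a matrix with non-positive entries. Thus the unique solution is $Z=0$, $L=0$, $F=\Lambda^*/\gamma$, $E=X-F$.

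Suppose that the penalties are bounded and the iterates converge to this solution. The first line of (1) gives $\tilde\Lambda^k\to\Lambda^*$. With $\sigma=\lim\sigma_k$, the last line then gives

$$
0=\max\{0,\mathcal D_{1/\sigma}(X^{\rm T}\Lambda^*/\sigma)\}=I/(4\sigma),
$$

a contradiction. This also shows that $\rho_k\to\infty$ is necessary. ■

## 6. Conclusion

Under Assumption 3.1, we classified the non-decreasing penalties that permit composing proximal maps in linearized ADMM, for every pattern of Lipschitz and non-Lipschitz terms. The classification proves convergence of the non-negative algorithm of [4] and shows that its unbounded penalty is essential.

It also favours soft constraints. In cases (b) and (c), every admissible sequence has $\sum_{i<k}1/\rho_i=O(\log k)$, so even minimizing $|x|$ takes a number of steps exponential in $|x^0|$. Replacing $f_0=\iota_{\{0\}}$ by $M\|\cdot\|$, with $M>\|\Lambda^*\|$, preserves the solution set and moves the problem into case (a).

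## Appendix

### Proof of Lemma 4.3

Since $f_0$ is Lipschitz, $\tilde\mu^k$ is bounded. Taking $\nu=\tilde\mu^k$ in (5) gives

$$
a_{k+1}\le a_k-\|\Delta^k\|^2-\frac2{\rho_k}(S_k-\mathcal E_k)+\frac{CR_k}{\rho_k}.\tag{A1}
$$

Put $d=\sum_jd_j$, $\Sigma=\sum_j\|d_j\|^2$ and $\xi=A^{\rm T}\tilde\Lambda^k-\nabla g(x^k)$. Then $\|d\|^2\le m\Sigma$ and $\Delta^k=G_k^{-1}\xi-d$. Hence

$$
2\mathcal E_k\le\|d\|_{G_k}^2-\sum_j\|d_j\|_{G_k}^2+C\sqrt\Sigma,\qquad\|d\|^2\le\|\Delta^k\|^2+\frac{2\|d\|\|\xi\|}{\rho_k}.
$$

For large $k$, Young's inequality yields

$$
\frac{2\mathcal E_k}{\rho_k}-\|\Delta^k\|^2\le-\frac\Sigma2+C\frac{1+\|\xi\|^2}{\rho_k^2}.
$$

Also $\|\Delta^k\|^2+Y_k^2\le C\Sigma+2\|\xi\|^2/\rho_k^2$, and (3) gives $\|\xi\|^2\le C(1+S_k+\|\Delta^k\|^2)$. Substituting into (A1), we obtain $c_1>0$ such that, for large $k$,

$$
a_{k+1}\le a_k-\frac{S_k}{\rho_k}-4c_1(\|\Delta^k\|^2+Y_k^2)+\frac{CR_k}{\rho_k}+\frac C{\rho_k^2}.
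$$

Steps 2 and 4 give $\rho_{k+1}r^{k+1}=\tilde\Lambda^k-\tilde\Lambda^{k+1}-\rho_kA\Delta^k$. Therefore $\|r^{k+1}\|^2\le2\|\Delta^k\|^2+C/\rho_k^2$. With $h_k=c_1\|r^k\|^2$, it follows that

$$
a_{k+1}+h_{k+1}\le a_k+h_k-\frac{S_k}{\rho_k}-\frac{c_1}2(R_k^2+Y_k^2)+\frac{CR_k}{\rho_k}+\frac C{\rho_k^2}.
$$

By (3), $S_k\ge\varphi(x^k)+\|r^k\|-2R_k-Y_k$. One more application of Young's inequality gives (6). ■

### Proof of Lemma 4.6

The ratio $k/\rho_k$ is bounded. By Lemmas 4.2 and 4.5 and by (11), so are $x^k$, $u_k$ and $U_k$.

**Case $p=1$.** Here $Y_k\le C/\rho_k$. Take $\nu=P_{\mathcal K}\mu^k$ in (5). The definition of $\mathcal K$ and (10) give

$$
\langle\nu,r^k+A\Delta^k\rangle\le-\langle\nu,A(y_1-x^{k+1})\rangle,\qquad
\mathcal E_k\le\langle\mu^k,A(y_1-x^{k+1})\rangle+\frac{CT_k}{\rho_k}.
$$

Put $h_k=\operatorname{dist}(\mu^k,\mathcal K)^2/\rho_k^2$. The two left sides sum to at most $C\sqrt{h_k}+CT_k/\rho_k$. Using (3), and then (9), we get for each $\epsilon>0$

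$$
a_{k+1}+h_{k+1}\le a_k+h_k-\frac{\varphi(x^k)+\sqrt{h_k}}{\rho_k}-\Omega_k+\frac{C\epsilon u_k}{\rho_k}+\frac{C_\epsilon T_k}{\rho_k^2}.
$$

By (7), inequality (6) holds with error $C\epsilon$ for all large $k$, where $C$ is independent of $\epsilon$. Hence it holds with some $\varepsilon_k\to0$.

**Case $p=m$.** It suffices to prove that $u_k\to0$. Indeed, (7) and (8) then give (6) with $h_k=u_k^2$ and $\varepsilon_k=C(u_k+1/\rho_k)$.

We use a Moreau envelope as a Lyapunov function, a device from [18]. Fix $\epsilon\in(0,1)$. Below, constants without the subscript $\epsilon$ are independent of $\epsilon$, and $U_k,T_k,\Omega_k$ are evaluated at $x^*$. Define

$$
\Phi(z)=\bar f_m(z)+\bar f_0(e_z),\qquad M(x)=\min_z\{\|x-z\|^2+2\epsilon^2\Phi(z)\}.
$$

Let $z_k$ attain the minimum at $x^k$. Put $\delta_k=\|x^k-z_k\|$ and $\Gamma_k=\bar f_m(x^{k+1})+\bar f_0(e^{k+1})$. The function $M$ is convex, $M(x^*)=0$, and $\nabla M(x^k)=2(x^k-z_k)$. Hence $M(x^k)\le C\delta_k$. We also have

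$$
M(x^k)\le2\epsilon^2\Gamma_k+\epsilon^4+C_\epsilon R_k.\tag{A2}
$$

Otherwise, boundedness would give a sequence of indices along which $R_k\to0$, $x^k\to\bar x$ and $M(x^k)>2\epsilon^2\Gamma_k+\epsilon^4$. Lower semicontinuity would then imply $M(\bar x)\ge2\epsilon^2\Phi(\bar x)+\epsilon^4$, contrary to the definition of $M$.

By (2), $\omega^k-v_m$ is bounded. Moreover, $v_m\in\partial\bar f_m(x^{k+1})$. Apply (4) with $z=z_k$ and $\nu=0$, and then use (A2):

$$
\begin{aligned}
M(x^{k+1})-M(x^k)+\frac{\|\mu^{k+1}\|^2-\|\mu^k\|^2}{\rho_k^2}
&\le\frac{2(\Phi(z_k)-\Gamma_k)+C(\delta_k+R_k)}{\rho_k}\\
&\le\frac1{\rho_k}\Big(-\frac{\delta_k^2}{2\epsilon^2}+C\epsilon^2\Big)+\frac{C_\epsilon T_k}{\rho_k^2}.
\end{aligned}
$$

Now put

$$\Psi_k=M(x^k)+N_k(\epsilon)/\rho_k^2+\epsilon^2U_k .$$

Combine the preceding inequality with (11), where $\ell=0$, and with $\epsilon^2$ times (12). By (7), the term $\epsilon^2\Omega_k/2$ absorbs the multiples of $T_k/\rho_k^2$, up to $C_\epsilon/\rho_k^2$. For large $k$, we obtain

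$$
\Psi_{k+1}\le\Psi_k-\frac1{\rho_k}\Big(\frac{\delta_k^2}{2\epsilon^2}+\epsilon u_k-C\epsilon^2\Big).
$$

If the bracket is less than $\epsilon^2$, then $\delta_k\le C\epsilon^2$ and $u_k\le C\epsilon$. In that event, $M(x^k)\le C\delta_k$ and (11) give $\Psi_k<C_1\epsilon^2$ for a suitable $C_1$. Lemma 2.1 therefore yields $\limsup\Psi_k\le C_1\epsilon^2$. Since $u_k^2\le2\Psi_k$ and $\epsilon$ is arbitrary, $u_k\to0$. ■
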